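# Softmax versus Sigmoid: Optimal Guarantees for Contrastive Learning under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many matched pairs a learner needs to compete with the best critic in a given class, under the two standard contrastive losses with $K$ negatives and with no assumption on the data distribution. For $2^d$ critics with logits of range $O(\log K)$, fixed accuracy, and $d\le K/\mathrm{polylog}\,K$, the answer is $\Theta(K/\log(K/d))$ for the softmax (InfoNCE) loss and $\Theta(\sqrt{dK})$ for the sigmoid loss. The softmax risk is therefore learnable from fewer items than a single candidate list contains, but it can require almost quadratically more data than the sigmoid risk. The two losses also respond differently to approximation error. Over a polynomial range of sample sizes $n<K$, the softmax loss amplifies this error by $K/n$, up to logarithmic factors. The sigmoid loss admits an oracle inequality with leading constant one.

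## 1 Introduction

Contrastive learning fits a *critic* that scores matched query–item pairs above unmatched ones. Two losses dominate practice. The softmax loss asks the critic to pick out the match from a list with $K$ negatives [20, 22]. The sigmoid loss classifies each pair separately [8, 28]. In both cases the data are $n$ matched pairs, and negatives come from recombining them. The same density ratio minimizes both risks, but a practical class of critics will not contain it. This leads to a basic question: *how many pairs are needed to compete with the best available critic, and does the answer depend on the loss?*

**The gap in existing guarantees.** Many generalization bounds assume independent training tuples, each with $K$ fresh negatives [2, 13]. Bounds that allow recombination use batches of at least $K$ pairs and have constants exponential in the range of the logits [15, 19]. That range must be of order $\log K$ before a critic can reach constant softmax risk. These results therefore do not cover $n<K$. To our knowledge, the optimal dependence on $K$ under misspecification was open for both losses.

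**Our approach: filtering and extrapolation.** With $n<K$, the softmax risk presents two obstacles. First, the sample can miss *hubs*, rare items that score highly against many queries. Second, the risk depends nonlinearly on the mass of each query's competitors, and most queries have no competitor in the sample. We modify each critic to suppress hubs, and then express its risk as an integral of unseen-species functionals, which can be extrapolated by a logarithmic factor. A lower bound shows that no learner can do substantially better. The sigmoid risk is linear in the law of the negatives, so it presents only the first obstacle.

**Our results are the following.**

(i) We give a softmax learner that needs $O(K/\log(K/d))$ pairs (Theorem 3.1), and a matching lower bound for all learners (Theorem 3.2).

(ii) If the best critic is within $\eta$ of the Bayes risk, then $\widetilde\Theta(\eta K)$ pairs are necessary and sufficient for a small constant excess softmax risk. This holds over a polynomial range of $\eta$ (Corollary 3.3).

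(iii) We prove a sharp oracle inequality for the sigmoid loss that holds for arbitrary critics (Theorem 3.4). It yields the separation between the two losses (Corollary 3.6).

### 1.1 Related Work

Arora et al. [2] and Lei et al. [13] bound the generalization error for independent tuples. The closest analyses for paired data are those of Oko et al. [19] and Lin and Mei [15]. The latter bound the error of empirical InfoNCE minimization by $n^{-1/2}$ times an entropy integral and a polynomial in $e^B$, where $B$ bounds the logits. Further bounds appear in [14, 26], and Hieu and Ledent [10, 11] treat recycled tuples in supervised contrastive learning. We allow the learner to output a critic outside the class, and our lower bounds apply to all such learners.

Ma and Collins [16] compare the consistency and asymptotic efficiency of binary and ranking losses. Stellwag et al. [24] study the sigmoid loss as an estimator of pointwise mutual information. McAllester and Stratos [17] show that $n$ pairs certify at most $2\log n+O(1)$ nats of mutual information. This suggests a barrier at $n\approx\sqrt K$, but it does not distinguish between losses.

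Our proofs adapt several known techniques.

- The extrapolation step is the Good–Toulmin estimator with Efron–Thisted smoothing [7], as analyzed by Orlitsky, Suresh and Wu [21].
- The lower bound uses Poissonization and moment matching, as in entropy estimation [25, 27]. The separation parallels those between Shannon and collision entropy [1] and between tolerant and ordinary testing [5].
- Hubs, and their correction using stored queries, are familiar in retrieval [4, 23]. Our covering step is a greedy argument in the style of Kleitman and Winston [12].
- The sigmoid learner combines exponential weights [6] with a buffer of negatives [9] and a "no match" outcome [18].

## 2 Preliminaries and Background

Logarithms are natural unless marked, and $c,C$ denote positive absolute constants. Throughout, $d\ge1$ is an integer and $\mathcal F$ is a class of at most $2^d$ critics.

### 2.1 Contrastive Risks

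Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, and let $Q=P_X\otimes P_Y$. A critic is a measurable function $w:\mathcal X\times\mathcal Y\to(0,\infty)$. It has *range* at most $B$ if $\sup w\le e^B\inf w$.

**Definition 2.1 (Softmax and sigmoid risks).** Let $(X,Y_0)\sim P$, and independently let $Y_1,\dots,Y_K$ be i.i.d. from $P_Y$. Set
$$
S_K(w)=\mathbb E\log\frac{\sum_{j=0}^K w(X,Y_j)}{w(X,Y_0)},\qquad
L_K(w)=\mathbb E_P\log\Big(1+\frac Kw\Big)+K\,\mathbb E_Q\log\Big(1+\frac wK\Big).
$$

If $P\ll Q$, both risks are minimized by $r=dP/dQ$, which may vanish. We then write $\mathcal E_K(w)=S_K(w)-S_K(r)$. Absolute continuity is assumed only where $r$ or $\mathcal E_K$ appears.

After the list is shuffled, the posterior law of the position of $Y_0$ is proportional to $r$. The excess $\mathcal E_K(w)$ is the expected KL divergence from this posterior to the law proportional to $w$.

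A *learner* knows $\mathcal F$ and $K$, receives $n$ i.i.d. pairs from $P$, and outputs any critic $\hat w$, possibly using randomness.

**Definition 2.2 (Sample complexity).** Let $n_{\rm soft}(K,d,\varepsilon)$ be the least $n$ such that every class $\mathcal F$ of critics of range at most $2\log K$ has a learner with
$$
\mathbb E\,S_K(\hat w)\le(1+\varepsilon)\min_{w\in\mathcal F}S_K(w)+\varepsilon\qquad\text{for all }P.
$$
Define $n_{\rm sig}(K,d,\varepsilon)$ in the same way using $L_K$.

**Lemma 2.3 (Changing the number of negatives).** For $1\le k\le K$ and every critic $w$,
$$\mathcal E_k(w)\le\mathcal E_K(w)\le (K/k)\,\mathcal E_k(w).$$

### 2.2 Extrapolation to Longer Lists

The next lemma estimates, from $m$ trials, the probability that an event never occurs in $K$ trials. It is a binomial version of the bias bound in [21].

**Lemma 2.4.** Let $2\le m\le K$, and let $1\le\ell\le\log m$ be an integer. Let $N\sim\mathrm{Bin}(\ell,m/K)$ and $g(k)=(1-K/m)^k\Pr[N\ge k]$, with $0^0=1$. Then $|g|\le2^\ell$, and for every $u\in[0,1]$,
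$$
\big|\mathbb E\,g(\mathrm{Bin}(m,u))-(1-u)^K\big|\le\Big(1-\frac mK\Big)^{\ell}\big(1-(1-u)^K\big)+\frac{C2^\ell\log^2m}{m}.
$$

### 2.3 The Softmax Learner

Since $S_K$ is scale invariant, we rescale critics of range at most $B$ to take values in $[1,e^B]$. Set
$$
\tau=\Big(\frac{d\log^2m}{m}\Big)^{1/8},\quad \ell=\lfloor\log_2(1/\tau)\rfloor,\quad H=\frac{2\log m}{\tau^2},\quad \kappa=\frac{\tau H}{m},\quad t_0=\frac{\tau e^{-B}}{2K}.\tag{1}
$$

**Algorithm 1.** Split $4m$ pairs into four blocks of size $m$. Keep the items $Y'_j$ of block 1, the queries $X'_i$ of block 2, the pairs $(X_i,Y_i)$ of block 3, and the items $Z=(Z_1,\dots,Z_m)$ of block 4. For each $w\in\mathcal F$, do the following.

1. *Normalize.* Let $q(x,y)=w(x,y)/(w(x,y)+T(x))$, where $T(x)>0$ is the unique value for which $\frac1m\sum_jq(x,Y'_j)=\kappa$.
2. *Filter.* Call $y$ *accepted* if $\sum_iq(X'_i,y)\le H$, and let $a(y)$ be the indicator of acceptance. Define
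$$v_w(x,y)=a(y)w(x,y)+\tau\kappa T(x).$$
3. *Extrapolate.* Let $\gamma(x,t;Z)=\mathbb E_\xi\, g(\sum_j\xi_j)$, where the $\xi_j$ are independent Bernoulli variables with means $1-e^{-tv_w(x,Z_j)}$. Define
$$
\psi_w(x,y;Z)=\int_{t_0}^\infty e^{-tv_w(x,y)}\Big(1-\mathbf 1\{t\le 1/T(x)\}\,\gamma(x,t;Z)\Big)\frac{dt}t .
$$

Return the critic $v_w$ for which $\hat S_w=\frac1m\sum_i\psi_w(X_i,Y_i;Z)$ is smallest.

### 2.4 The Sigmoid Learner

Fix $\varepsilon\in(0,1/e]$, and set $\beta=K/m$, $A=2+\beta\log(1/\varepsilon)$ and $\lambda=1/(2A+2\beta)$. For $p\in(0,1)^m$ define
$$
f(p,j)=-\log p_j\quad(1\le j\le m),\qquad f(p,0)=-\beta\sum_j\log(1-p_j).
$$

**Algorithm 2.** Place $m$ of the $2m$ pairs in slots $1,\dots,m$. In each round $t=1,\dots,m$, take one fresh pair and do the following.

1. Draw $J_t$, equal to $0$ with probability $1/2$ and otherwise uniform on $[m]$. The query $x_t$ comes from the fresh pair if $J_t=0$, and from the pair in slot $J_t$ otherwise.
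2. Let $y_1,\dots,y_m$ be the items in the slots. For $w\in\mathcal F$, put $q_j=w(x_t,y_j)/(w(x_t,y_j)+K)$ and
$$p^w_{t,j}=q_j\min\{1,A/b_j\},\qquad b_j=\beta\sum_{k\ne j}q_k .$$
3. Predict $\hat p_{t,j}=\big(\sum_w\pi_t(w)\sqrt{p^w_{t,j}}\big)^2$, where $\pi_t(w)\propto\exp(-\lambda\sum_{s<t}f(p^w_s,J_s))$.
4. If $J_t\neq0$, put the fresh pair in slot $J_t$. Otherwise discard it.

Finally, draw $t$ and $j$ uniformly from $[m]$. Let $\hat q(x,y)$ be the value of $\hat p_{t,j}$ after two substitutions. The query $x_t$ is replaced by $x$. The item occupying slot $j$ in round $t$ is replaced by $y$ in every round it has spent there. Return $\hat w=K\hat q/(1-\hat q)$.

## 3 Theoretical Results

Proofs not given here are in the appendix.

### 3.1 Softmax Upper Bound Analysis

**Theorem 3.1 (Learning from fewer pairs than negatives).** Let $2\le m\le K$, and let the critics in $\mathcal F$ have range at most $B$. With $\tau,\ell$ as in (1), put $\Delta=(1-m/K)^\ell$. If $\tau\le2^{-10}$ and $\Delta\le1/2$, then for every $P$, Algorithm 1 satisfies
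$$
\mathbb E\,S_K(\hat w)\le(1+4\Delta)\min_{w\in\mathcal F}S_K(w)+C(B+\log K)\,\tau .
$$

The dependence on $B$ is linear. Since $\Delta\le e^{-\ell m/K}$, the leading factor approaches one as soon as $m\gg K/\ell$.

### 3.2 Softmax Lower Bound Analysis

The logarithmic saving is the most that is possible, even when the class is nearly correct.

**Theorem 3.2 (Lower bound matching Theorem 3.1).** For $K\ge Cd$ there is a class $\mathcal F_{K,d}$ of $2^d$ critics of range at most $2\log K$ with the following property. Let $\sqrt{d/K}\le\eta\le1/2$ and
$$
n\le\frac{c\,\eta K}{\log(1/\eta)\,\log(K/d)} .
$$
For every learner there is a distribution $P$ such that
$$
\min_{w\in\mathcal F_{K,d}}\mathcal E_K(w)\le\eta,\qquad S_K(r)\le C,\qquad \mathbb E\,\mathcal E_K(\hat w)\ge\frac1{150}.
$$

**Corollary 3.3 (The cost of approximation error).** Let $2\le m\le K$ and $\tau\le2^{-10}$, and let the critics have range at most $B$. Algorithm 1, run with $m$ in place of $K$, satisfies
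$$
\mathbb E\,\mathcal E_K(\hat w)\le\frac Km\Big(\min_{w\in\mathcal F}\mathcal E_K(w)+C(B+\log m)\tau\Big).
$$
Now fix $\varepsilon<1/150$, let $K$ be large and $B=2\log K$, and suppose $(d/K)^{1/9}\log^2K\le\eta\le\varepsilon/2$. Under the promise $\min_{\mathcal F}\mathcal E_K\le\eta$, the minimax number of pairs needed for $\mathbb E\,\mathcal E_K(\hat w)\le\varepsilon$ lies between $c\eta K/\log^2K$ and $C\eta K/\varepsilon$.

*Proof.* With $m$ negatives we have $\Delta=0$, so Theorem 3.1 bounds $\mathbb E\,\mathcal E_m(\hat w)$. Applying both inequalities of Lemma 2.3 gives the first claim. For $m=\lceil2\eta K/\varepsilon\rceil$, we have $\tau^8\le d\log^2K/(\eta K)\le\eta^8/\log^{16}K$. Hence $C(B+\log m)\tau\le\eta$, and the bound is at most $\varepsilon$. The lower bound is Theorem 3.2. ∎

### 3.3 Sigmoid Analysis

For the sigmoid loss, approximation error is not amplified at any sample size.

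**Theorem 3.4 (Sharp oracle inequality).** For every $\mathcal F$, every $P$, and all $m,K\ge1$ and $\varepsilon\in(0,1/e]$, Algorithm 2 satisfies
$$
\mathbb E\,L_K(\hat w)\le\min_{w\in\mathcal F}L_K(w)+\varepsilon+\frac{8d}m+\frac{8dK\log(1/\varepsilon)}{m^2}.
$$

**Proposition 3.5.** Let $K\ge Cd$ and $n\le c\sqrt{dK}$. For every learner there is a $P$ such that $\min_{\mathcal F_{K,d}}L_K\le C$ and $\mathbb E\,L_K(\hat w)\ge\min_{\mathcal F_{K,d}}L_K+c$.

### 3.4 The Separation

**Corollary 3.6.** There is an $\varepsilon_0>0$ such that for fixed $\varepsilon\le\varepsilon_0$, large $K$, and $1\le d\le K/\log^{20}K$,
$$
n_{\rm soft}(K,d,\varepsilon)=\Theta\Big(\frac K{\log(K/d)}\Big),\qquad n_{\rm sig}(K,d,\varepsilon)=\Theta\big(\sqrt{dK}\big).
$$
The implied constants depend only on $\varepsilon$, and the same class witnesses both lower bounds. If the factor $1+\varepsilon$ is removed from Definition 2.2, all four bounds remain valid, except that the softmax upper bound gains a factor $\log\log K$.

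*Proof.* The lower bounds follow from Theorem 3.2 with $\eta=1/300$ and from Proposition 3.5, because the optimal risks there are bounded. The sigmoid upper bound is Theorem 3.4 with $\varepsilon/2$.

For the softmax upper bound, take $m=\min\{K,\lceil hK/\log(K/d)\rceil\}$ with $h\ge1$. Then $\tau^8\le(d/K)\log^3K\le\sqrt{d/K}$. It follows that $\tau\log K\to0$, $\ell\ge c\log(K/d)$ and $\Delta\le e^{-ch}$. Apply Theorem 3.1 with $h=C\log(1/\varepsilon)$. For the additive guarantee, use $\min_{\mathcal F}S_K\le4\log K$ and take $h=C\log(\log K/\varepsilon)$. ∎

## 4 Conclusion

The softmax and sigmoid losses share a population minimizer, but their sample complexities under misspecification differ by an almost quadratic factor. Each loss is measured here against its own best critic. We do not claim that sigmoid training achieves small softmax risk, which Theorem 3.2 rules out in general.

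Three questions remain open: the exact dependence on $\varepsilon$, the factor $\log\log K$ in the purely additive guarantee, and whether the $\eta K$ law extends below the range of Corollary 3.3. Both learners enumerate $\mathcal F$, so efficient versions for parametric classes would also be of interest.

## Appendix A: Omitted Proofs

We repeatedly use the following Chernoff bound. If $V$ is a sum of independent $[0,1]$-valued variables, or is Poisson, then
$$\Pr[V\le h]\le\exp\big(h-(1-1/e)\,\mathbb EV\big).\tag{2}$$

### A.1 Proof of Lemma 2.3

Let $J$ be the position of the match in the shuffled list. Reveal a uniformly random set of $k+1$ positions that contains $J$. Given this set, both the posterior and the softmax law become their renormalized restrictions to it. The revealed list is a shuffled list with $k$ negatives. The chain rule for KL divergence therefore gives $\mathcal E_k\le\mathcal E_K$.

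For the second inequality, let $X\sim P_X$ and $Y_0,\dots,Y_K\sim P_Y$ be independent. Write $r_j=r(X,Y_j)$ and $w_j=w(X,Y_j)$. The shuffled list has density $\sum_jr_j/(K+1)$ with respect to this law, so
$$
\mathcal E_K(w)=\frac1{K+1}\,\mathbb E\sum_jr_j\log\frac{r_j/\sum_ir_i}{w_j/\sum_iw_i}.
$$
The sum is the Bregman divergence of $a\mapsto\sum_ja_j\log(a_j/\sum_ia_i)$. The Hessian of this function in direction $h$ is
$$\frac{\sum_{i<j}a_ia_j(h_i/a_i-h_j/a_j)^2}{\sum_ia_i}.$$
Take $h_j=r_j-w_j$ and $a_j=w_j+th_j$, which is positive for $t<1$. Taylor's formula and exchangeability give
$$
\frac{\mathcal E_K(w)}K=\frac12\int_0^1(1-t)\,\mathbb E\,\frac{a_0a_1(h_0/a_0-h_1/a_1)^2}{a_0+\dots+a_K}\,dt .
$$
The right side is nonincreasing in $K$. ∎

### A.2 Proof of Lemma 2.4

Let $\rho=K/m-1$. If $\rho=0$, then $g=\mathbf 1\{k=0\}$ is unbiased, so assume $\rho>0$. If $\rho\le1$, then $|g|\le1$. If $\rho>1$, then $|g(k)|\le\mathbb E\rho^N=(2\rho/(1+\rho))^\ell\le2^\ell$.

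For every integer $k\ge0$,
$$\sum_{i\le k}\frac{(-y)^i}{i!}-e^{-y}=\int_0^y\frac{(-s)^k}{k!}e^{-(y-s)}\,ds .$$
Moreover, $\mathbb E[(-s)^N/N!]=(1-m/K)^\ell\,\mathrm{Lag}_\ell(s/\rho)$, where the Laguerre polynomial obeys the classical bound $|\mathrm{Lag}_\ell(z)|\le e^{z/2}$ for $z\ge0$. Take $y=\rho mu$, average over $k=N$, and multiply by $e^{-mu}$. This gives
$$
|\mathbb E\,g(\mathrm{Poi}(mu))-e^{-Ku}|\le(1-m/K)^\ell(1-e^{-\rho mu})\le(1-m/K)^\ell\big(1-(1-u)^K\big).
$$

If $u\le10\log m/m$, the claim follows from Le Cam's inequality $\mathrm{TV}(\mathrm{Bin}(m,u),\mathrm{Poi}(mu))\le mu^2$ and from $|e^{-Ku}-(1-u)^K|\le1/K$. For larger $u$, we have $(1-u)^K\le1/m$, and (2) gives $\Pr[\mathrm{Bin}(m,u)\le\ell]\le1/m$. Since $g$ vanishes above $\ell$, the claim follows in this case too. ∎

### A.3 Proof of Theorem 3.1

Write $R=B+\log K$. The condition $\tau\le2^{-10}$ forces $m$ to be large. We then have $\tau\ge m^{-1/8}$, $\kappa\le1/4$, $\ell\le\log m$ and $H\ge\log(2m)$.

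**Step 1: Deterministic bounds.** Since $1\le w\le e^B$, the definition of $T$ gives $1/2\le\kappa T\le e^B$. Hence $\tau/2\le v_w\le2e^B$, and the softmax loss of $v_w$ on any list is at most $CR$. Using $|g|\le1/\tau$, we also have
$$
\int_{t_0}^\infty e^{-tv_w(x,y)}\frac{dt}t\le CR,\qquad|\psi_w|\le CR/\tau.\tag{3}
$$

**Step 2: Filtering costs little.** Fix $w$, and let $G(x)=\mathbb E_{Y\sim P_Y}q(x,Y)$. For fixed $x$, consider the two deterministic values of $T$ at which this mean would equal $2\kappa$ and $\kappa/2$. Multiplicative Chernoff bounds for block 1 at these values, with monotonicity in $T$, give
$$\Pr\big[G(x)\notin[\kappa/2,2\kappa]\big]\le2e^{-m\kappa/6}\le m^{-2}.$$
In particular, $\mathbb E\,G(X)\le3\kappa$.

Draw an independent test list $(X,Y_0,\dots,Y_K)$. By Markov's inequality, $\Pr[a(Y_0)=0]\le3m\kappa/H=3\tau$. If $G(X)\ge\kappa/2$, then $\sum_{j\ge1}q(X,Y_j)\ge K\kappa/4$ except with probability $e^{-K\kappa/16}\le m^{-2}$. Since $w\ge Tq$, with probability at least $1-4\tau$ we have both $a(Y_0)=1$ and
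$$(K+1)\tau\kappa T(X)\le8\tau\sum_jw(X,Y_j).$$
On this event the loss of $v_w$ exceeds that of $w$ by at most $8\tau$. Step 1 bounds the loss on the complement, so
$$\mathbb E\,S_K(v_w)\le S_K(w)+CR\tau.\tag{4}$$

**Step 3: Bias of the estimate.** Condition on blocks 1 and 2. Write $v=v_w$ and $u(x,t)=\mathbb E_{Y\sim P_Y}[1-e^{-tv(x,Y)}]$. Frullani's identity $\log(b/a)=\int_0^\infty(e^{-ta}-e^{-tb})\,dt/t$ gives
$$
S_K(v)=\mathbb E_P\int_0^\infty e^{-tv(X,Y)}\big(1-(1-u(X,t))^K\big)\frac{dt}t .
$$
Also, $\mathbb E_Z\gamma(x,t;Z)=\mathbb E\,g(\mathrm{Bin}(m,u(x,t)))$. We split the integral into three parts.

- The part $t<t_0$ contributes at most $2Ke^Bt_0=\tau$.
- For $t\ge t_0$ with $t>1/T(x)$, the bound $v\ge\tau\kappa T$ gives $(1-u)^K\le e^{-K\tau\kappa}\le m^{-2}$.
- For the remaining $t$, Lemma 2.4 applies, and its additive error is at most $C\tau$.

Let $\bar S_w$ be the conditional mean of $\hat S_w$. By (3),
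$$|\bar S_w-S_K(v_w)|\le\Delta\,S_K(v_w)+CR\tau.\tag{5}$$

**Step 4: Covering the queries on which the filter fails.** Let $Z'$ be an independent copy of $Z$. We claim that, with probability at least $1-m^{-2}$, every $w\in\mathcal F$ has a function $\varphi_w:\mathcal X\to[0,1]$ such that
$$
\mathbb E_X\varphi_w\le\frac{8(d+H)}m,\qquad \mathbb E_X\big[(1-\varphi_w(X))\,a(z)\,q(X,z)\big]\le\frac{8H}m\tag{6}
$$
for all $2m$ items $z$ in $(Z,Z')$.

Condition on block 1 and $(Z,Z')$, and let $s=\lceil d/H\rceil$. For a tuple $\mathbf z$ of these items, with repetitions allowed, put $\varphi_{\mathbf z}=1-\prod_k(1-q(\cdot,z_k))$. If $\mathbf z$ consists of $s$ accepted items, then $\sum_i\varphi_{\mathbf z}(X'_i)\le sH$. For a fixed tuple with $\mathbb E_X\varphi_{\mathbf z}\ge8sH/m$, this inequality has probability at most $e^{-4sH}$ by (2).

There are at most $2^d(2m)^s\le e^{2sH}$ choices of $(w,\mathbf z)$. So, except with probability $e^{-2sH}\le m^{-2}$, every accepted $s$-tuple has $\mathbb E_X\varphi_{\mathbf z}<8sH/m$. The same holds for shorter accepted tuples, since repeating an entry only increases $\varphi_{\mathbf z}$.

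On this event, start from the empty tuple and repeatedly append an accepted item that violates the second inequality of (6). Each step increases $\mathbb E_X\varphi_{\mathbf z}$ by more than $8H/m$. The process therefore stops in fewer than $s$ steps, and its final function satisfies (6).

**Step 5: Uniform fluctuations.** Let $\Psi_w(Z)=\mathbb E_P\psi_w(X,Y;Z)$. Hoeffding's inequality for block 3, together with (3), gives
$$\mathbb E\max_w|\hat S_w-\Psi_w(Z)|\le C(R/\tau)\sqrt{d/m}\le CR\tau .$$

For independent uniform signs $\sigma_j$, let $Z^\sigma_j$ equal $Z_j$ if $\sigma_j=1$ and $Z'_j$ otherwise. By Jensen's inequality and exchangeability,
$$\mathbb E\max_w|\Psi_w(Z)-\bar S_w|\le\mathbb E\max_w|\Psi_w(Z^\sigma)-\Psi_w(Z^{-\sigma})|.$$
The failure event of Step 4 contributes at most $CR/(\tau m^2)$. Outside it, condition on everything except $\sigma$, and replace $\Psi_w$ by
$$F_w(\cdot)=\mathbb E_P\big[(1-\varphi_w(X))\,\psi_w(X,Y;\cdot)\big].$$
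By (3) and (6), this replacement costs at most $C(R/\tau)(d+H)/m\le CR\tau$.

For $t\le1/T(x)$, we have
$$1-e^{-tv_w(x,z)}\le a(z)\min\{1,w(x,z)/T(x)\}+\tau\kappa\le2a(z)q(x,z)+H/m .$$
Changing one Bernoulli mean by $\delta$ changes $\gamma$ by at most $2\delta/\tau$. So, by (3) and (6), flipping one sign changes $F_w(Z^\sigma)-F_w(Z^{-\sigma})$ by at most $CRH/(\tau m)$.

This difference is odd in $\sigma$, so it has mean zero. McDiarmid's inequality and the sub-Gaussian maximal inequality bound the expected maximum of its absolute value over $\mathcal F$ by
$$C\frac{RH}\tau\sqrt{\frac dm}=2CR\,\tau^{-3}\log m\sqrt{\frac dm}=2CR\tau .$$
Thus $\zeta=\max_w|\hat S_w-\bar S_w|$ satisfies $\mathbb E\zeta\le CR\tau$.

**Step 6: Selection.** Let $w^*$ minimize $S_K$ over $\mathcal F$. By (5) and the choice of $\hat w$,
$$(1-\Delta)S_K(\hat w)\le(1+\Delta)S_K(v_{w^*})+2\zeta+CR\tau .$$
Take expectations, apply (4) to $w^*$, and use $(1+\Delta)/(1-\Delta)\le1+4\Delta$. ∎

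### A.4 Proof of Theorem 3.2

**Step 1: The critic class.** Let $M$ be the largest multiple of $300$ not exceeding $K/(10^4d)$. Since $K\ge Cd$, we may assume that $M$ is large and that $dM\ge K/(2\cdot10^4)$.

A query is a triple $x=(b,i,j)\in[d]\times[0,1]\times[M]$, and we call $b$ its block. Its two *matches* are the items $y_1=(b,1,i)$ and $y_2=(b,2,j)$.

Given finitely supported laws $\mu_1,\dots,\mu_d$ on $[0,1]$, define $P$ as follows. Draw $b$ and $j$ uniformly, draw $i\sim\mu_b$, and choose one of the two matches by a fair coin. Then
$$r(x,y_1)=d/\mu_b(i),\qquad r(x,y_2)=dM,$$
and $r$ vanishes elsewhere.

Let $\alpha_0=1$ and $\alpha_1=300$. For $\sigma\in\{0,1\}^d$ set
$$w_\sigma(x,y_1)=dM/\alpha_{\sigma_b},\qquad w_\sigma(x,y_2)=dM,\qquad w_\sigma=1/K\ \text{ elsewhere}.$$
These $2^d$ critics have range at most $2\log K$, and they form $\mathcal F_{K,d}$.

**Step 2: Two laws with matching moments.** Let $p=c_1\eta/\log(1/\eta)$ for a small constant $c_1$. In this proof put $\ell=\lceil2\log_2M\rceil$ and $t=299$. Consider the Chebyshev nodes
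$$z_k=\frac{t\ell^2}p\sin^2\frac{k\pi}{2\ell},\qquad0\le k\le\ell .$$
They satisfy $tk^2/p\le z_k\le3tk^2/p$.

Let $\omega_k$ be the value at $t$ of the $k$th Lagrange basis polynomial. Then $\omega_0=\prod_{k\ge1}(1-t/z_k)\in(0,1]$. The barycentric weights of these nodes are proportional to $(-1)^k$, halved at the two endpoints [3]. Hence, for $k\ge1$,
$$|\omega_k|\le\frac{2t\,\omega_0}{z_k-t}\le\frac{4p}{k^2}.$$
Define probability measures
$$
\nu_0\propto\sum_{\omega_k>0}\omega_k\delta_{1+z_k},\qquad\nu_1\propto\delta_{300}+\sum_{\omega_k<0}|\omega_k|\,\delta_{1+z_k}.
$$
Interpolation is exact up to degree $\ell$. So the two normalizing constants coincide and are at least one, and the first $\ell$ moments agree.

For $U\sim\nu_s$ with $s\in\{0,1\}$, the bounds above give $U\le300\ell^2/p$ and
$$
\Pr[U\ne\alpha_s]\le7p,\qquad\mathbb E\big[\log(600U)\mathbf 1\{U\ne\alpha_s\}\big]\le Cp\log(1/p),\qquad\mathbb EU\le C\ell.\tag{7}
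$$

**Step 3: A random instance.** Draw $\sigma$ uniformly. Independently for each $b$, draw a Poisson process of atoms $(i,u)$ on $[0,1]\times[1,\infty)$ with intensity $di\cdot(M/u)\,\nu_{\sigma_b}(du)$. Let $W_b=\sum u/M$, summed over its atoms. Then $\mathbb EW_b=1$ and $\operatorname{Var}W_b\le C\ell/M$.

Call block $b$ *regular* if $W_b\in[1/2,2]$. In that case put $\mu_b(i)=u/(MW_b)$. Otherwise let $\mu_b$ be uniform on $M$ fixed points.

Call a query *typical* if its block is regular and its atom has $u=\alpha_{\sigma_b}$. In a regular block $\mu_b(i)\le2u/M$. So for every $h\ge0$, the weight $u$ of a random query satisfies
$$\mathbb E[h(u)\mathbf 1\{\text{regular}\}\mid\sigma,b]\le2\,\mathbb E_{\nu_{\sigma_b}}h(U).\tag{8}$$
In particular, a random query fails to be typical with probability at most $14p+C\ell/M\le0.01$.

**Step 4: The class is nearly correct.** The value $1/K$ on non-matches adds at most $300/(dM)$ to the loss of $w_\sigma$. On matches, $\log(r/w_\sigma)$ has oscillation
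$$\delta(x)=|\log(r(x,y_1)/w_\sigma(x,y_1))|.$$
By Hoeffding's lemma, the KL divergence between the two corresponding softmax laws is at most $\min\{\delta,\delta^2/8\}$. There are three cases.

- For a typical query, $\delta=|\log W_b|\le2|W_b-1|$.
- For any other query in a regular block, $\delta\le\log(600u)$.
- In an irregular block, $\delta\le\log300$.

Averaging over the instance and using (7) and (8),
$$\mathbb E\,\mathcal E_K(w_\sigma)\le C\big(p\log(1/p)+\ell/M\big)\le\eta/100 .$$
The last inequality holds for small $c_1$ and large $K/d$, because $\eta\ge\sqrt{d/K}$.

By Jensen's inequality, $S_K(r)\le\mathbb E_P\log(1+K/r)$. By (7) and (8), the average of this bound over the instance is $O(1)$. Markov's inequality now shows that, with probability at least $0.98$, the instance satisfies both $\mathcal E_K(w_\sigma)\le\eta$ and $S_K(r)\le C$. Call such an instance *admissible*.

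**Step 5: The bits are hidden.** Let $N_0=\lfloor100n/d\rfloor+1$ and $\theta=100N_0/M$. For small $c$ and large $K/d$, the hypotheses on $n$ and $\eta$ give
$$4e\theta\cdot300\ell^2/p\le\ell .$$
In particular, $\theta\le1$.

Suppose that each atom $(i,u)$ of block $b$ is observed $\mathrm{Poi}(\theta u)$ times. The locations observed exactly $k\ge1$ times form independent homogeneous Poisson processes with rates
$$\frac{M\theta}k\,\mathbb E_{\nu_{\sigma_b}}\frac{e^{-\theta U}(\theta U)^{k-1}}{(k-1)!}.$$
The total variation distance between the cases $\sigma_b=0$ and $\sigma_b=1$ is at most the sum over $k$ of the absolute differences of these rates. Expanding the exponential and cancelling the first $\ell$ moments bounds this sum by
$$
M\theta\sum_{j>\ell}\frac{(2\theta\cdot300\ell^2/p)^j}{j!}\le M\sum_{j>\ell}2^{-j}\le\frac1M .
$$

In a regular block, the observations in random order are i.i.d. from $\mu_b$. By (2), there are at least $N_0$ of them except with probability $e^{-30}$. Hence the laws of $N_0$ draws from $\mu_b$ under the two values of $\sigma_b$ are within $0.01$ in total variation.

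Now consider guessing $\sigma_b$ from the training sample and an independent query $x=(b,i,j)$. Reveal all other blocks, all block labels, all coordinates $j$ and all coins. These are independent of $(\sigma_b,\mu_b)$. What remains are draws from $\mu_b$, and with probability at least $0.99$ there are at most $N_0$ of them. So every guess is wrong with probability at least $0.48$.

**Step 6: From guessing to excess risk.** Let $\hat\rho=\hat w(x,y_1)/\hat w(x,y_2)$. The intervals $I_s=[1/(16\alpha_s),16/\alpha_s]$, for $s\in\{0,1\}$, are disjoint. By Steps 3–5, with probability at least $0.4$ the instance is admissible, $x$ is typical, and $\hat\rho\notin I_{\sigma_b}$. On this event, $\hat\rho$ differs from $r(x,y_1)/r(x,y_2)=W_b/\alpha_{\sigma_b}$ by a factor greater than $8$.

Fix such an instance, critic and query. Let $N_1,N_2$ count the copies of $y_1,y_2$ in the test list. Both means $KP_Y(y_s)$ are at least $2500$. By Chebyshev's inequality, with probability at least $1/2$ both ratios $N_s/(KP_Y(y_s))$ lie in $[3/4,3/2]$.

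Since $r(x,y_s)P_Y(y_s)=1/2$, the posterior odds that the match is a copy of $y_1$ rather than $y_2$ then lie in $[1/2,2]$. The learner's odds lie outside $[1/4,4]$. Renormalizing the learner's law to the matches and merging copies can only decrease the KL divergence. By Pinsker's inequality, that divergence is at least $2(2/15)^2$. Therefore
$$\mathbb E\big[\mathcal E_K(\hat w)\mathbf 1\{\text{admissible}\}\big]\ge0.4\,(2/15)^2>1/150,$$
and some admissible instance proves the theorem. ∎

### A.5 Proof of Theorem 3.4

**Step 1: Regret.** We have $\min\{1,A/b_j\}\le(A+\beta)/(b_j+\beta q_j)$, and $b_j+\beta q_j=\beta\sum_kq_k$. So the vector $z=\sqrt{p^w_t}$ lies in the convex set
$$\{z\in(0,1)^m:\beta\|z\|_2^2\le A+\beta\}.$$

On this set, $z\mapsto\exp(-\lambda f(z^2,j))$ is concave for every $j$. For $j\ge1$ it equals $z_j^{2\lambda}$, and $2\lambda\le1$. For $j=0$, the loss is $\sum_kh(z_k)$ with $h(z)=-\beta\log(1-z^2)$, and
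$$\sum_k\frac{h'(z_k)^2}{h''(z_k)}=\sum_k\frac{2\beta z_k^2}{1+z_k^2}\le\frac1\lambda ,$$
so concavity follows from the Cauchy–Schwarz inequality.

Jensen's inequality now gives $e^{-\lambda f(\hat p_t,J_t)}\ge\sum_w\pi_t(w)e^{-\lambda f(p_t^w,J_t)}$. Multiplying over $t$ and telescoping, for every $w\in\mathcal F$,
$$\sum_tf(\hat p_t,J_t)\le\sum_tf(p^w_t,J_t)+d/\lambda.\tag{9}$$

**Step 2: The online loss equals the population risk.** Fix $t$ and $j$. Condition on $J_1,\dots,J_{t-1}$ and on all pairs used before round $t$, except the pair $(X^*,Y^*)$ currently in slot $j$. The query $X^*$ has not been used, and $Y^*$ has appeared only as the item in that slot. Hence the conditioning determines the function $\hat q$ associated with $(t,j)$, and $\hat p_{t,j}=\hat q(x_t,Y^*)$.

The conditional law of $(x_t,Y^*)$ is $P$ when $J_t=j$, and $Q$ when $J_t=0$. These events have probabilities $1/(2m)$ and $1/2$. Summing over $j$ and averaging over $t$,
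$$\frac1m\sum_t\mathbb E f(\hat p_t,J_t)=\frac12\,\mathbb E\,L_K(\hat w).\tag{10}$$

**Step 3: Shrinking a critic costs at most $\varepsilon$.** Fix $w$ with finite risk. Put $q=w/(w+K)$ and $\mu(x)=K\,\mathbb E_{Y\sim P_Y}q(x,Y)$. Let $b=\beta\sum_{k=1}^{m-1}q(X,Y_k)$ for independent items $Y_k\sim P_Y$, and let $s=\min\{1,A/b\}$.

Under both $J_t=j$ and $J_t=0$, the items outside slot $j$ are i.i.d. and independent of $(x_t,Y^*)$. Since $-\log(1-sq)\le-\log(1-q)-(1-s)q$,
$$2\,\mathbb Ef(p_t^w,J_t)\le L_K(w)+\mathbb E\big[\log(1/s)-(1-s)\mu(X)\big].$$

Let $\mu'=\max\{1,\mu(X)\}$. The bracket vanishes when $b\le A$. When $y=b/A>1$, the inequality $\log y\le y-1$ bounds it by
$$(1-1/y)(y-\mu(X))\le(y-\mu')_+ .$$
Given $X$, the variable $b/\beta$ is a sum of independent $[0,1]$-valued terms with total mean at most $\mu'/\beta$. Using $x_+\le e^x$,
$$
\mathbb E\big[(b/A-\mu')_+\mid X\big]\le\frac\beta A\exp\Big(\frac{(e-1-A)\mu'}\beta\Big)\le e^{-(A-2)/\beta}=\varepsilon .
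$$

Combining this with (9) and (10) gives $\mathbb E\,L_K(\hat w)\le L_K(w)+\varepsilon+4d(A+\beta)/m$. Substituting $A$ and $\beta$ completes the proof. ∎

### A.6 Proof of Proposition 3.5

Use Step 1 of Appendix A.4. Draw $\sigma$ uniformly, and let $\mu_b$ be uniform on $M/\alpha_{\sigma_b}$ independent uniform points of $[0,1]$. Then $w_\sigma=r$ on matches, so $L_K(w_\sigma)\le L_K(r)+1/K\le C$.

Let $N_0=\lfloor100n/d\rfloor+1$. For small $c$ and large $K/d$, the probability that $N_0$ draws from $\mu_b$ contain a repetition is at most $150N_0^2/M\le0.01$. Given no repetition, the draws are i.i.d. uniform on $[0,1]$ under either value of $\sigma_b$. As in Step 5 of Appendix A.4, every guess of $\sigma_b$ from the sample and a test query is wrong with probability at least $0.48$.

The two possible values of $r/(r+K)$ at $(x,y_1)$ differ by at least an absolute constant. Guess $\sigma_b$ according to which is closer to $\hat w/(\hat w+K)$. Writing $\mathrm{kl}$ for the binary KL divergence, Pinsker's inequality gives
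$$
L_K(\hat w)-L_K(r)=\mathbb E_Q\Big[(r+K)\,\mathrm{kl}\Big(\frac r{r+K}\,\Big\|\,\frac{\hat w}{\hat w+K}\Big)\Big]\ge2\,\mathbb E_P\Big(\frac r{r+K}-\frac{\hat w}{\hat w+K}\Big)^2 .
$$
The average of the right side over the instance and the sample is therefore at least an absolute constant. Subtracting $1/K$, which is smaller than half this constant for large $K$, proves the claim for some instance. ∎
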